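# A renorming of ℓ² in which the viscosity iteration for common zeros of accretive mappings admits no vanishing resolvent parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Li and Pan proved strong convergence of a viscosity iteration with averaged resolvents in strictly convex reflexive Banach spaces with a weakly continuous duality mapping. Their resolvent parameters $r_n$ are bounded away from zero. We show that this hypothesis cannot be replaced by any condition of slow decay. We construct one space of their class, uniformly smooth and arbitrarily close to $\ell^2$, in which every sequence $r_n\to0$ fails. For each such sequence there are two m-accretive operators with a unique common zero for which the iteration converges to a different point, for all viscosity weights $\alpha_n$ with $\sum\alpha_n=\infty$. In contrast, both bounded variation hypotheses of their theorem can be deleted. For two or more operators, and under Halpern's conditions on $\alpha_n$, we also determine exactly which parameters give convergence in all finite-dimensional smooth strictly convex spaces.

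**Keywords:** Viscosity approximation, accretive mapping, common zero, resolvent parameter, strict convexity, counterexample.

**2020 MSC:** 47H06, 47H09, 47J25, 46B20.

## 1. Introduction

Throughout, $E$ is a real Banach space and $J$ is its normalized duality mapping. All our spaces are smooth, so $J$ is single-valued. An operator $A\subset E\times E$ is accretive if
$$\langle v-v',J(x-x')\rangle\ge0,\qquad v\in Ax,\ v'\in Ax'.$$
It is m-accretive if, in addition, $R(I+rA)=E$ for all $r>0$. The resolvents $J_r^A=(I+rA)^{-1}$ of an accretive operator are nonexpansive, and their fixed point set is $N(A)=A^{-1}(0)$.

Kim and Xu [6] and Xu [13] approximated a zero of one operator by the Halpern-type sequence
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}^Ax_n .$$
Zegeye and Shahzad [14] treated several operators by averaging their resolvents with the identity. Combining such averages with the viscosity method of Moudafi [9], Wang, Li and Pan [11] introduced
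$$\begin{cases}y_n=a_1J_{r_n}^{A_1}x_n+\dots+a_lJ_{r_n}^{A_l}x_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\end{cases}\tag{1.1}$$
where $f$ is a contraction, $a_i>0$ and $\sum a_i=1$. Let $\mathcal W$ denote the class of strictly convex reflexive spaces with a weakly continuous duality mapping. They proved that (1.1) converges strongly to a common zero in every $E\in\mathcal W$ under the conditions
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\tag{1.2}$$
$$\sum|\alpha_{n+1}-\alpha_n|<\infty,\qquad\sum|r_{n+1}-r_n|<\infty,\tag{1.3}$$
$$\inf_n r_n>0.\tag{1.4}$$

Halpern [5] observed that (1.2) is needed to obtain the prescribed limit. The other conditions have been relaxed in spaces with better convexity. For one operator, Aoyama and Toyoda [2] removed (1.3) in uniformly convex spaces with a uniformly Gâteaux differentiable norm. In Hilbert space, Sulaver [10] recently studied
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)TQ_{r_n}x_n,$$
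where $Q_r$ is an equilibrium resolvent and $T$ is a suitable strongly quasi-nonexpansive mapping. There (1.4) can be replaced by $\alpha_n/r_n^2\to0$, and the exponent $2$ is sharp.

One might therefore expect each space of $\mathcal W$ to allow $r_n\to0$ at a sufficiently slow rate, depending on the space and on $\{\alpha_n\}$. Our main result, Theorem 3.1, shows that this is false for every $l\ge2$. In one explicit renorming of $\ell^2$, no null sequence $\{r_n\}$ works for all m-accretive operators, however $\{\alpha_n\}$ is chosen.

Theorem 3.2 shows that (1.3) is superfluous throughout $\mathcal W$, without uniform convexity. Consequently, when $\{r_n\}$ is monotone or of bounded variation, (1.2) and (1.4) are necessary and sufficient for convergence to the viscosity solution in all spaces of $\mathcal W$. Theorem 3.3 gives the exact condition on arbitrary $\{r_n\}$ for the class of finite-dimensional spaces in $\mathcal W$.

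Both of our counterexamples pair an operator containing a rotation term with a projection, as does [10, Example 5.2]. Gluing different norms in adjacent quadrants is a classical device; see Day [4]. The new ingredient in Theorem 3.1 is a transport operator with friction along a sequence of increasingly flat planes, with a boundary condition at infinity.

## 2. Preliminaries

Let $E\in\mathcal W$, and let $\varphi$ be a gauge whose duality mapping $J_\varphi$ is single-valued and weakly sequentially continuous. Put
$$\Psi(x)=\int_0^{\|x\|}\varphi(t)\,dt.$$
The function $\Psi$ is strictly convex, and its Gâteaux derivative is $J_\varphi$.

By *admissible data* we mean a nonempty closed convex set $K\subset E$, a point $x_0\in K$, a contraction $f:K\to K$ with coefficient $\kappa<1$, and accretive operators $A_1,\dots,A_l$ such that
$$\overline{D(A_i)}\subset K\subset\bigcap_{r>0}R(I+rA_i),\qquad F:=\bigcap_{i=1}^lN(A_i)\ne\emptyset.$$
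We always assume $r_n>0$ and, unless stated otherwise, $\alpha_n\in(0,1)$. In Lemmas 2.3 and 2.5, $A$ is one of the $A_i$ and $J_r=J_r^A$.

**Lemma 2.1** (Lim and Xu [7]). *If $z_k\rightharpoonup z$ and $p\in E$, then*
$$\Psi(z_k-p)-\Psi(z_k-z)\to\Psi(z-p).$$

Indeed, the left side equals $\int_0^1\langle z-p,J_\varphi(z_k-z+t(z-p))\rangle\,dt$, and dominated convergence applies.

**Lemma 2.2** (Xu [12]). *Let $V_n,e_n\ge0$ and $\gamma_n\in[0,1]$ satisfy*
$$V_{n+1}\le(1-\gamma_n)V_n+\gamma_nb_n+e_n.$$
*If $\sum\gamma_n=\infty$, $\limsup b_n\le0$ and $\sum e_n<\infty$, then $V_n\to0$.*

**Lemma 2.3** (The resolvent identity). *For $x\in K$ and $0<\rho\le r$,*
$$J_rx=J_\rho\Big(\frac\rho r x+\Big(1-\frac\rho r\Big)J_rx\Big).$$
*Hence, if $p\in N(A)$ and $w$ lies on the segment from $x$ to $J_rx$, then*
$$\|J_rx-p\|\le\|w-p\|\le\|x-p\|.\tag{2.1}$$
*Moreover,*
$$\|x-J_1x\|\le(2+1/r)\|x-J_rx\|.\tag{2.2}$$

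*Proof.* With $y=J_rx$ and $v=(x-y)/r\in Ay$, we have $y=J_\rho(y+\rho v)$ for all $\rho>0$. This gives the identity, and nonexpansiveness gives both estimates. □

**Lemma 2.4** ([11, Lemmas 2.5 and 2.6]). *For admissible data in $E\in\mathcal W$, there is a point $q=Q(f)\in F$ such that*
$$\langle f(q)-q,J_\varphi(z-q)\rangle\le0,\qquad z\in F.$$

This point is unique because $f$ is a contraction.

In uniformly convex spaces, resolvents are strongly nonexpansive (Bruck and Reich [3]). The next lemma is a substitute valid in $\mathcal W$. Its first assertion is analogous to the weak convergence condition used by Amemiya and Ando [1].

**Lemma 2.5.** *Let $p\in N(A)$, $z_k\in K$, $z_k\rightharpoonup z$ and $v_k=J_{\rho_k}z_k$ with $\rho_k>0$. Suppose that*
$$\Psi(z_k-p)-\Psi(v_k-p)\to0.$$
*Then $v_k\rightharpoonup z$. If also $\inf\rho_k>0$, then $z\in N(A)$.*

*Proof.* Write
$$\Delta(x,y)=\tfrac12\Psi(x)+\tfrac12\Psi(y)-\Psi\big(\tfrac{x+y}2\big)\ge0.$$
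By (2.1), applied to the midpoint, $\Delta(z_k-p,v_k-p)\to0$. The sequence $\{v_k\}$ is bounded. Along any subsequence with $v_k\rightharpoonup v$, Lemma 2.1 gives
$$\Delta(z_k-p,v_k-p)=\Delta(z_k-z,v_k-v)+\Delta(z-p,v-p)+o(1).$$
Thus $\Delta(z-p,v-p)=0$, and $v=z$ by strict convexity.

Now let $\rho=\inf\rho_k>0$ and $w_k=v_k+(\rho/\rho_k)(z_k-v_k)$. Then $w_k\rightharpoonup z$ and $v_k=J_\rho w_k$. By (2.1), $\Psi(w_k-p)-\Psi(v_k-p)\to0$. By Lemma 2.1 the same holds with $z$ in place of $p$. Therefore
$$\Psi(z-J_\rho z)=\lim\,[\Psi(v_k-J_\rho z)-\Psi(v_k-z)]\le\lim\,[\Psi(w_k-z)-\Psi(v_k-z)]=0.\qquad\square$$

We now describe the norms used in the examples. Let $M:[0,1]\to[0,1]$ be convex and continuously differentiable, with $M(0)=M'(0)=0$ and $M(1)=1$. Consider the curve
$$s^2+t^2=1\quad(st\le0),\qquad s^2+M(|t|)=1\quad(st\ge0).\tag{2.3}$$
Its four convex arcs have matching tangents on the axes. It is therefore the unit circle of a smooth normed plane $E_M$. The norm dominates $\max\{|s|,|t|\}$, and it is strictly convex if $M$ is strictly increasing.

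The duality mapping of $E_M$ is the identity where $st\le0$. At a unit vector with $s,t\ge0$, it is a positive multiple of $(2s,M'(t))$. In particular, the image $(s^*,t^*)$ of any $(s,t)$ satisfies
$$tt^*\ge0,\qquad\text{and}\qquad t^*=0\ \text{ if }\ t=0.\tag{2.4}$$

Fix $c\in(0,1)$. Let $|\cdot|$ be the Euclidean norm, and let $|\cdot|_0$ be the norm obtained from
$$M_0(t)=\Big(\frac{(t-c)^+}{1-c}\Big)^2.$$
Its unit circle contains the segment from $(1,0)$ to $(1,c)$. For $0\le\varepsilon\le1$, put
$$|\xi|_\varepsilon^2=(1-\varepsilon)|\xi|_0^2+\varepsilon|\xi|^2.$$
The corresponding duality mapping is $j_\varepsilon=(1-\varepsilon)j_0+\varepsilon I$, and it satisfies (2.4). Finally, define
$$G(s,t)=(t,\ bt-s),\qquad b=1+1/c.$$

**Lemma 2.6.** *For $\xi=(s,t)$ and $0\le\varepsilon'\le\varepsilon\le1$, we have*

(i) $|\xi|_0\le|\xi|_\varepsilon\le|\xi|\le(1+c)|\xi|_0$;

(ii) $|\xi|_\varepsilon^2\le|\xi|_{\varepsilon'}^2+\varepsilon t^2$;

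(iii) $\langle G\xi,j_\varepsilon\xi\rangle\ge t^2$.

*Proof.* Part (i) follows from $0\le t-\sqrt{M_0(t)}\le c$ on $[0,1]$. Part (ii) follows from $|\xi|_0\ge|s|$.

Since $\langle G\xi,\xi\rangle=bt^2$, it suffices to prove (iii) when $\varepsilon=0$, $s,t\ge0$ and $|\xi|_0=1$. Write $j_0\xi=(s^*,t^*)$. If $t\le c$, then $j_0\xi=(1,0)$ and the pairing equals $t\ge t^2$. If $t\ge c$, then $bt-s\ge t$, so the pairing is at least
$$t(s^*+t^*)\ge t(ss^*+tt^*)=t\ge t^2.\qquad\square$$

Let $X$ be the space of square summable sequences $x=(x^{(m)})_{m\ge1}$ in $\mathbb R^2$, with the norm
$$\|x\|^2=\sum_{m=1}^\infty|x^{(m)}|_{1/m}^2.\tag{2.5}$$

**Lemma 2.7.** *The space $X$ belongs to $\mathcal W$ and is uniformly smooth. Its norm satisfies $\|x\|\le\|x\|_{\ell^2}\le(1+c)\|x\|$.*

*Proof.* The inequalities follow from Lemma 2.6(i), and they imply reflexivity. Each summand of (2.5) is a strictly convex function of its coordinate, so $X$ is strictly convex.

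The duality mapping is $Jx=(j_{1/m}x^{(m)})_m$. For bounded sequences, weak convergence is coordinatewise convergence. Hence $J$ is weakly sequentially continuous. Since $M_0'$ is Lipschitz, so is $j_0$ on the unit circle, and then on the plane by homogeneity. Thus $J$ is Lipschitz and $X$ is uniformly smooth. □

## 3. Main results

**Theorem 3.1.** *Let $X$ be the space (2.5). Fix $l\ge2$, positive weights $a_1,\dots,a_l$ with sum one, a positive sequence $r_n\to0$, and $\delta\in(0,1)$. There are m-accretive operators $A_1,\dots,A_l$ on $X$ with $\bigcap_iN(A_i)=\{0\}$, and a unit vector $u$, such that the following holds. For every sequence $\{\alpha_n\}\subset[0,1]$, the iteration (1.1) with $f\equiv u$ satisfies:*

(i) *if $x_0=u$, then $\langle x_n,Ju\rangle\ge1-\delta$ for all $n$;*

(ii) *if $\sum\alpha_n=\infty$, then $x_n\to u$ for every $x_0\in X$.*

*Proof.*

Step 1. We choose the constants. Put $\lambda=a_1<1$ and $w_n=\sum_{j=0}^n\lambda^{n-j}r_j$. Then $w_n\to0$. For each $k\ge1$, the sum
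$$C_k=\frac{2^k}{1-\lambda}\sum_{n=0}^\infty r_n\big(4^{k+1}w_n-2^{-k-1}\big)^+$$
therefore has finitely many nonzero terms. Choose $\eta_k$ such that
$$0<\eta_k\le8^{-k},\qquad\Big(\sup_nr_n\Big)\sum_{k=1}^\infty\eta_kC_k\le\delta.\tag{3.1}$$
Then choose integers $m_1<m_2<\cdots$ with $\varepsilon_k:=1/m_k\le\eta_{k+1}$.

Write $X=Y\oplus_2Z$, where $Y$ consists of the vectors supported on $\{m_k\}$ and $Z$ of those supported on its complement. We use the coordinates
$$\xi_k=(s_k,t_k)=2^{k/2}x^{(m_k)}$$
on $Y$, so that
$$\|\xi\|^2=\sum_k2^{-k}|\xi_k|_{\varepsilon_k}^2,\qquad\langle v,J\xi\rangle=\sum_k2^{-k}\langle v_k,j_{\varepsilon_k}\xi_k\rangle.$$
It suffices to construct the operators on $Y$. Indeed, the extension $(\xi,z)\mapsto A\xi\times\{z\}$ preserves m-accretivity, the zeros, and the resolvents on $Y$.

Let $u\in Y$ have all coordinates equal to $(1,0)$. Then $\|u\|=1$, and we put
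$$g(\xi)=\langle\xi,Ju\rangle=\sum_k2^{-k}s_k.$$

Step 2. We define an accretive operator $A$. Let $\operatorname{Sign}$ be the subdifferential of the absolute value. For $\theta\in\mathbb R$, call $(\xi,v)\in Y\times Y$ a *$\theta$-pair* if $\xi_k\to(\theta,c\theta)$ and, for every $k\ge1$,
$$2^{-k}v_k=\xi_k-\xi_{k+1}+\eta_kG\xi_k+2^{-k}(0,\nu_k)\tag{3.2}$$
with some $\nu_k\in\operatorname{Sign}(t_k)$. Define $v\in A\xi$ to mean that $(\xi,v)$ is a $\theta$-pair with $\theta=s_1$.

Let $(\xi,v)$ be a $\theta$-pair and $(\xi',v')$ a $\theta'$-pair. Put
$$\zeta_k=\xi_k-\xi_k'=(\sigma_k,\tau_k),\qquad H_k=\tfrac12|\zeta_k|_{\varepsilon_k}^2+\eta_k\tau_k^2.$$
By (2.4), the pairing of $(0,\nu_k-\nu_k')$ with $j_{\varepsilon_k}\zeta_k$ is nonnegative. Convexity and Lemma 2.6(iii) therefore give
$$2^{-k}\langle v_k-v_k',j_{\varepsilon_k}\zeta_k\rangle\ge\tfrac12|\zeta_k|_{\varepsilon_k}^2-\tfrac12|\zeta_{k+1}|_{\varepsilon_k}^2+\eta_k\tau_k^2\ge H_k-H_{k+1}.$$
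The last inequality uses Lemma 2.6(ii) and $\varepsilon_k\le\eta_{k+1}$.

We have $H_1\ge\sigma_1^2/2$. Since $|(1,c)|_0=1$, we also have $H_k\to(\theta-\theta')^2/2$. Summing over $k$, we obtain
$$2\langle v-v',J(\xi-\xi')\rangle\ge(s_1-s_1')^2-(\theta-\theta')^2.\tag{3.3}$$
In particular, $A$ is accretive.

Step 3. We prove that $A$ is m-accretive. Fix $\xi^0\in Y$ and $r>0$. With $v=(\xi^0-\xi)/r$, equation (3.2) becomes
$$\xi_{k+1}\in\xi_k+B_k\xi_k,\tag{3.4}$$
where, for $\omega=(s,t)$,
$$B_k\omega=\frac{2^{-k}}r(\omega-\xi_k^0)+\eta_kG\omega+2^{-k}\big(\{0\}\times\operatorname{Sign}(t)\big).$$
On the Euclidean plane, $B_k$ is the sum of a monotone affine mapping and a subdifferential, so it is maximal monotone. Hence $R_k=(I+B_k)^{-1}$ is everywhere defined and nonexpansive for $|\cdot|$.

For each $\omega$, we have $|R_k\omega-\omega|\le\inf\{|w|:w\in B_k\omega\}$. These numbers are summable in $k$, because $\sum2^{-k}|\xi_k^0|<\infty$. Thus the limits
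$$\xi_k=\lim_{N\to\infty}R_kR_{k+1}\cdots R_N\omega$$
exist, solve (3.4), and satisfy
$$|\xi_k-\omega|\le\sum_{j\ge k}|R_j\omega-\omega|\to0.$$

Taking $\omega=(\theta,c\theta)$, we get a $\theta$-pair $(\xi,v)$ with $\xi+rv=\xi^0$, for every $\theta$. For two such pairs, (3.3) yields
$$(\theta-\theta')^2\ge(s_1-s_1')^2+\frac2r\|\xi-\xi'\|^2\ge\Big(1+\frac1r\Big)(s_1-s_1')^2.$$
So $\theta\mapsto s_1$ is a strict contraction of $\mathbb R$. Its fixed point gives $\xi^0\in\xi+rA\xi$.

Step 4. We complete the family by setting
$$A_1=A,\qquad A_2=\dots=A_l=\mathbb Ru\times\ker g.$$
The latter operator is accretive because $J(\theta u)=\theta g$. Each of its resolvents is the projection $P\xi=g(\xi)u$, so it is m-accretive.

We have $0\in A0$. The boundary condition $\xi_k\to(s_1,cs_1)$ shows that $D(A)\cap\mathbb Ru=\{0\}$. Hence $0$ is the only common zero.

Step 5. We estimate the second coordinates. Let $x_0=u$ and $z_n=J_{r_n}^Ax_n$. Then
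$$x_{n+1}=\alpha_nu+(1-\alpha_n)\big(\lambda z_n+(1-\lambda)Px_n\big).\tag{3.5}$$
All resolvents fix $0$, so $\|x_n\|,\|z_n\|\le1$. It follows that $|s_k(z_n)|,|t_k(z_n)|\le2^{k/2}$. By (3.1), $\eta_k|s_k(z_n)|\le2^{-k-1}$.

Put $T_{n,k}=|t_k(z_n)|$ and $T_{-1,k}=0$. By (3.5), $|t_k(x_n)|\le\lambda T_{n-1,k}$. Equation (3.4) holds with $\xi=z_n$, $\xi^0=x_n$ and $r=r_n$. If $T_{n,k}>0$, multiply its second component by the sign of $t_k(z_n)$ and discard the positive term $(1+b\eta_k)T_{n,k}$. This gives
$$T_{n,k+1}\ge\frac{2^{-k}}{r_n}\big(T_{n,k}-\lambda T_{n-1,k}\big)+2^{-k-1}.$$
Consequently, whether or not $T_{n,k}$ vanishes,
$$T_{n,k}\le\lambda T_{n-1,k}+2^kr_n\big(T_{n,k+1}-2^{-k-1}\big)^+.\tag{3.6}$$

We use (3.6) twice. Since $T_{n,k+1}\le2^{(k+1)/2}\le2^k$, it first gives $T_{n,k}\le4^kw_n$ for all $n$ and $k$. Inserting $T_{n,k+1}\le4^{k+1}w_n$ into (3.6) and summing over $n$, we then obtain
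$$\sum_{n=0}^\infty T_{n,k}\le C_k.\tag{3.7}$$

Step 6. We prove (i) and (ii). If $v\in A\xi$, the sum of the first components of (3.2) is
$$g(v)=s_1-\lim_ks_k+\sum_k\eta_kt_k=\sum_k\eta_kt_k.$$
Hence $g(z_n)\ge g(x_n)-e_n$, where $e_n=r_n\sum_k\eta_kT_{n,k}$. By (3.1) and (3.7), $\sum e_n\le\delta$. From (3.5),
$$0\le1-g(x_{n+1})\le(1-\alpha_n)(1-g(x_n))+e_n.$$
Since $g(x_0)=1$, this proves (i).

If $\sum\alpha_n=\infty$, Lemma 2.2 gives $g(x_n)\to1$. By strict convexity, $u$ is the only point of the unit ball at which $g=1$. Thus $x_n\rightharpoonup u$. Lemma 2.1 now gives $\|x_n\|^2-\|x_n-u\|^2\to1$, and so $x_n\to u$.

Finally, the iterates $x_n'$ from any other starting point satisfy
$$\|x_n'-x_n\|\le\|x_0'-u\|\prod_{j<n}(1-\alpha_j)\to0.$$
This proves (ii). □

The next theorem gives the improvements of [11] that are possible. Part (b) shows that the failure of uniform convexity in $X$ is essential. We write $\delta_E$ for the modulus of convexity. The subsequence argument is of the kind used in [8, 10].

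**Theorem 3.2.** *Let $E\in\mathcal W$, let the data be admissible, and assume (1.2). Then (1.1) converges strongly to $Q(f)$ in each of the following cases.*

(a) *There is an integer $d\ge1$ such that $\inf_n\max\{r_n,\dots,r_{n+d-1}\}>0$.*

(b) *$E$ is uniformly convex, $r_n\le1$, and $\alpha_n/\delta_E(\varepsilon r_n)\to0$ for every $\varepsilon\in(0,1]$.*

*Proof.*

Step 1. We derive the basic inequality. Put $q=Q(f)$. By induction,
$$\|x_n-q\|\le\max\Big\{\|x_0-q\|,\frac{\|f(q)-q\|}{1-\kappa}\Big\}.$$
Define $V_n=\Psi(x_n-q)$, $h(x)=\langle f(q)-q,J_\varphi(x-q)\rangle$, and
$$L_n=\sum_{i=1}^la_i\big[V_n-\Psi(J_{r_n}^{A_i}x_n-q)\big].$$
Each bracket is nonnegative. The function $h$ is weakly sequentially continuous, bounded on bounded sets, and nonpositive on $F$. The subgradient inequality and convexity give
$$\begin{aligned}V_{n+1}&\le\Psi\big((1-\alpha_n)(y_n-q)+\alpha_n(f(x_n)-f(q))\big)+\alpha_nh(x_{n+1})\\&\le(1-(1-\kappa)\alpha_n)V_n+\alpha_nh(x_{n+1})-(1-\alpha_n)L_n.\end{aligned}\tag{3.8}$$

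Step 2. We group the indices in blocks $\{kd,\dots,kd+d-1\}$, with $d=1$ in case (b). Let $\beta_k$ and $\Lambda_k$ be the sums of $\alpha_n$ and $L_n$ over the $k$-th block. Let $h_k$ be the maximum of $h(x_{n+1})^+$ over that block. For large $k$ we have $\beta_k\le1/2$, and iterating (3.8) gives
$$V_{(k+1)d}\le\Big(1-\frac{1-\kappa}2\beta_k\Big)V_{kd}+\beta_k\Big(h_k-\frac{\Lambda_k}{2\beta_k}\Big).$$
If the last parenthesis has nonpositive upper limit, Lemma 2.2 gives $V_{kd}\to0$. Then $V_n\to0$ by (3.8), as required.

Otherwise there is a subsequence along which
$$h_k\ge\gamma>0,\qquad\Lambda_k=O(\beta_k),\qquad x_{kd}\rightharpoonup z.$$
Since $\Lambda_k\to0$ and $\alpha_n\to0$, repeated use of Lemma 2.5 gives $x_{kd+j}\rightharpoonup z$ for $0\le j\le d$. Hence $h(z)\ge\gamma$.

Step 3. We reach a contradiction by showing that $z\in F$. In case (a), pass to a further subsequence on which $r_{kd+j}$ is bounded away from zero for one fixed $j<d$. Lemma 2.5 gives $z\in N(A_i)$ for every $i$.

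In case (b), we have $z\ne q$ because $h(z)>0$. Thus $V_n$ is eventually bounded away from zero along the subsequence. Applying (2.1) to the midpoint, and using $\Psi(tx)\le t\Psi(x)$ for $0\le t\le1$, we get
$$a_iV_n\,\delta_E\Big(\frac{\|x_n-J_{r_n}^{A_i}x_n\|}{\|x_n-q\|}\Big)\le L_n=O(\alpha_n).$$
Since $\delta_E$ is nondecreasing, (b) forces $\|x_n-J_{r_n}^{A_i}x_n\|=o(r_n)$ along the subsequence. By (2.2), $\|x_n-J_1^{A_i}x_n\|\to0$ there. Lemma 2.5, with $\rho_k=1$, again gives $z\in F$. □

In a uniformly convex space, (b) holds whenever $r_n\le1$ tends to zero so slowly that $\delta_E(r_n^2)\ge\sqrt{\alpha_n}$ for large $n$. Thus each finite-dimensional space of $\mathcal W$ admits some null sequences. The following criterion shows, in particular, that no null sequence works even for all planes.

**Theorem 3.3.** *Fix $l\ge2$ and positive weights $a_i$ with sum one, and assume (1.2). The following are equivalent.*

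(i) *Whenever $I_k$ are finite intervals of integers with $\min I_k\to\infty$ and $\inf_k\sum_{n\in I_k}\alpha_n>0$, there is $\varepsilon>0$ such that*
$$\sup_k\#\{n\in I_k:r_n\ge\varepsilon\}=\infty.$$

(ii) *The iteration (1.1) converges to $Q(f)$ for all admissible data in all finite-dimensional smooth strictly convex spaces.*

(iii) *In every smooth strictly convex plane, (1.1) converges to a common zero whenever $f$ is constant and the $A_i$ are m-accretive with a common zero.*

*Proof.* Clearly (ii) implies (iii).

Step 1. We show that (i) implies (ii). The spaces in (ii) belong to $\mathcal W$, so (3.8) holds. Put $d_n=\operatorname{dist}(x_n,F)$. Boundedness gives $d_{n+1}\le d_n+C\alpha_n$ for some $C>0$.

Suppose that $d_{n_k}\ge2\gamma>0$ with $n_k\to\infty$, and let
$$I_k=\Big\{n<n_k:\ \sum_{j=n}^{n_k-1}\alpha_j\le\gamma/C\Big\}.$$
Then $d_n\ge\gamma$ on $I_k$. By (1.2), $\min I_k\to\infty$ and $\sum_{I_k}\alpha_n\to\gamma/C$. Summing (3.8) shows that $\sum_{I_k}L_n$ is bounded.

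By (i), there are $\varepsilon>0$ and a sequence of indices $n$ in these intervals along which $r_n\ge\varepsilon$ and $L_n\to0$. The corresponding points $x_n$ have a norm cluster point, which lies in $F$ by Lemma 2.5. This contradicts $d_n\ge\gamma$.

Hence $d_n\to0$, and so $\limsup h(x_n)\le0$. Now (3.8) and Lemma 2.2 give $x_n\to Q(f)$.

Step 2. We construct planar operators. Let $\mu$ be continuous and nondecreasing on $[0,1]$ and positive on $(0,1]$, with $\mu(1/2)\le1$. Put
$$M(t)=\int_0^t2\tau\mu(\tau)\,d\tau,$$
and assume that $M(1)=1$. The plane $E_M$ defined by (2.3) is smooth and strictly convex. On the strip $0\le t\le1/4$, define
$$B(s,t)=\big(M(\sqrt t),\ 2\sqrt t-s\big),\qquad A_1(s,t)=B(s,t)+\{0\}\times\mathcal N(t),$$
where $\mathcal N(t)$ is the normal cone to $[0,1/4]$ at $t$.

For $t>0$, the derivative of $B$ sends $(\sigma,\tau)$ to $(\mu(\sqrt t)\tau,\ \tau/\sqrt t-\sigma)$. We pair this vector with $J(\sigma,\tau)$. By homogeneity we may assume that $(\sigma,\tau)$ is a unit vector with $\sigma\ge0$. If $\tau\le0$, the pairing is
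$$(1-\mu(\sqrt t))\sigma|\tau|+\tau^2/\sqrt t\ge0.$$
If $\tau>0$, it is a positive multiple of
$$\sigma\mu(\sqrt t)+\mu(\tau)\big(\tau/\sqrt t-\sigma\big).$$
This is nonnegative for $\tau\ge\sqrt t$ because $\sigma\le1$. It is nonnegative for $\tau<\sqrt t$ because $\mu$ is nondecreasing.

Integration along segments and continuity show that $B$ is accretive on the closed strip. By (2.4), so is $A_1$.

The inclusion $(s,t)\in(I+rA_1)(s',t')$ is equivalent to
$$s'=s-rM(\sqrt{t'}),\qquad t+rs\in t'+2r\sqrt{t'}+r^2M(\sqrt{t'})+\mathcal N(t').\tag{3.9}$$
This system always has a solution, and $0\le t'\le(t+rs)^+$. Thus $A_1$ is m-accretive.

Let $A_2=\dots=A_l$ be the Euclidean normal cone operator of the ray $\{(s,0):s\ge0\}$. It is accretive in $E_M$ because $J(s,0)=(s,0)$. Its resolvents are $(s,t)\mapsto(s^+,0)$, so it is m-accretive. Since $0\in A_1(s,0)$ exactly when $s\le0$, the only common zero is $0$.

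Step 3. We show that (iii) fails when (i) fails. Let $\{I_k\}$ violate (i). The number of indices in $I_k$ with $r_n\ge1$ is bounded, and their total weight $\sum\alpha_n$ tends to zero. Delete them and keep the remaining subinterval of greatest weight. After discarding finitely many $k$, we may assume that
$$r_n<1\quad(n\in I_k),\qquad\sum_{n\in I_k}\alpha_n\ge\eta>0.$$
Write $I_k=\{p_k,\dots,p_k'\}$ and $\lambda=a_1$, and put
$$w_{k,n}=\lambda^{n-p_k}+\sum_{j=p_k}^n\lambda^{n-j}r_j,\qquad H(\varepsilon)=\sup_k\#\{n\in I_k:w_{k,n}>\varepsilon\}.$$

Each $H(\varepsilon)$ is finite. To see this, choose $d$ with $2\lambda^d/(1-\lambda)\le\varepsilon/2$. If $w_{k,n}>\varepsilon$, then either $n<p_k+d$, or $r_j\ge\varepsilon(1-\lambda)/2$ for some $j\in I_k$ with $n-d<j\le n$. The number of such $n$ is bounded in $k$.

Fix $0<\delta<1-e^{-\eta}$. Choose values $\mu(2^{-j})\in(0,1]$, $j\ge1$, decreasing to zero so fast that
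$$\sum_{j\ge1}H(4^{-j-1})\mu(2^{-j})\le\delta.$$
Interpolate linearly and put $\mu(0)=0$. Extend $\mu$ affinely to $[1/2,1]$, with the nonnegative slope that gives $M(1)=1$.

Use the operators of Step 2, with $f\equiv x_0=(1,0)$. Write $x_n=(s_n,t_n)$ and $J_{r_n}^{A_1}x_n=(s_n',t_n')$. By (3.9) and induction, $s_n\le1$, $0\le t_n\le1/4$, and
$$t_n'\le t_n+r_n,\qquad t_{n+1}\le\lambda t_n',$$
$$1-s_{n+1}\le(1-\alpha_n)(1-s_n)+r_nM(\sqrt{t_n'}).$$
In particular, $t_n'\le w_{k,n}$ on $I_k$. Group the indices according to the interval $(2^{-j-1},2^{-j}]$ containing $\sqrt{t_n'}$. Since $M\le\mu$, we get $\sum_{I_k}M(\sqrt{t_n'})\le\delta$. Therefore
$$1-s_{p_k'+1}\le e^{-\eta}(1-s_{p_k})+\delta.$$
If $x_n\to0$, this gives $1\le e^{-\eta}+\delta$, contrary to the choice of $\delta$. □

In the two corollaries, $l\ge2$ and the weights $a_i$ are fixed.

**Corollary 3.4.** *Suppose that $\{r_n\}$ has a limit in $[0,\infty]$, as it does when it is monotone or of bounded variation. The following are equivalent.*

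(i) *The iteration (1.1) converges strongly to $Q(f)$ for all admissible data in every $E\in\mathcal W$.*

(ii) *It does so in the single space $X$, for all admissible data with $K=X$ and constant $f$.*

(iii) *Conditions (1.2) and (1.4) hold.*

*Proof.* Theorem 3.2(a) shows that (iii) implies (i), and Lemma 2.7 shows that (i) implies (ii).

Assume (ii). The choice $A_i=I$, $f\equiv u\ne0$ gives $x_n,y_n\to0$, and hence $\alpha_n\to0$. The choice $A_i=0$, $f\equiv0$, $x_0\ne0$ gives $\prod(1-\alpha_n)=0$, and hence $\sum\alpha_n=\infty$. Theorem 3.1 excludes $r_n\to0$, so (1.4) holds. □

**Corollary 3.5.** *An arbitrary positive sequence $\{r_n\}$ gives strong convergence to a common zero for all admissible data in all $E\in\mathcal W$, and for all $\{\alpha_n\}$ of bounded variation satisfying (1.2), if and only if it satisfies condition (a) of Theorem 3.2.*

*Proof.* Sufficiency is Theorem 3.2. If (a) fails, there are disjoint intervals $I_k$, $k\ge2$, with $k^2$ elements, on which $r_n\le1/k$. Put $\alpha_n=k^{-2}$ on $I_k$ and $\alpha_n=2^{-n-1}$ elsewhere. This sequence has bounded variation and satisfies (1.2), but condition (i) of Theorem 3.3 fails. □

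*Remark 3.6.* The assumption $l\ge2$ in Theorem 3.1 is necessary. Let $l=1$ and $E\in\mathcal W$, and take $\alpha_n=(n+2)^{-1/2}$ and $r_n=(n+2)^{-1/4}$. The resolvent identity and boundedness give
$$\|x_{n+2}-x_{n+1}\|\le(1-(1-\kappa)\alpha_{n+1})\|x_{n+1}-x_n\|+O(1/n).$$
Divide by $r_{n+1}$ and use $r_n/r_{n+1}=1+O(1/n)$. Lemma 2.2 yields $\|x_{n+1}-x_n\|=o(r_n)$, and hence $\|x_n-J_{r_n}^{A_1}x_n\|=o(r_n)$. By (2.2) and Lemma 2.5, all weak cluster points of $\{x_n\}$ are zeros of $A_1$. Then (3.8) and Lemma 2.2 give $x_n\to Q(f)$.

*Remark 3.7.* For a fixed $\{\alpha_n\}$ satisfying (1.2) and a sequence $\{r_n\}$ without a limit, we do not determine the exact condition for convergence throughout $\mathcal W$. For $l\ge2$, condition (i) of Theorem 3.3 is necessary and condition (a) of Theorem 3.2 is sufficient. We have proved the former sufficient only in finite dimensions.
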